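# Max-multiflow/min-multicut within a constant factor for $G+H$ with no crossing grid

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $W_k$ be the $2k\times 2k$ grid with $k$ pairwise crossing demands on one side. We prove that if an undirected support graph $G$ and a demand graph $H$ do not contain $W_k$ as a strong minor, then, for all integer edge capacities, the minimum multicut is at most $c(k)$ times the maximum integer multiflow. Conversely, if they contain $W_k$, the ratio is at least $(k-1)/2$ for some capacities and some sublist of the demands.

It follows that the ratio is bounded on a minor-closed class of graphs $G+H$ if and only if the class omits a projective-planar graph. It also follows that if the cut-condition suffices for an integer multiflow in $(G,H)$ under all weights, then the ratio is at most an absolute constant.

## 1. Introduction

Let $G=(V,E)$ and $H=(V,R)$ be loopless undirected graphs, the *support graph* and the *demand graph*. A weight $w\in\mathbb Z_+^{E\cup R}$ gives a capacity to each edge of $G$ and an amount to each demand; zero is allowed. As in [7], a *flow* is a circuit of $G+H$ containing exactly one demand. With $\mathcal F$ the set of flows, put

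$$\nu=\max\Big\{\sum_{C\in\mathcal F}y_C:\ \sum_{C\ni e}y_C\le w_e\ \ (e\in E\cup R),\ \ y\in\mathbb Z_+^{\mathcal F}\Big\},\tag{1}$$

$$\tau=\min\{w(F):\ F\subseteq E\cup R\text{ meets every flow}\}.\tag{2}$$

If $\nu^*$ is the optimum of the linear relaxation of (1), then $\nu\le\nu^*\le\tau$. When all amounts are large, $\nu$ is the maximum integer multiflow and $\tau$ is the minimum multicut.

Cornaz [7] proved that $\tau=\nu$ if $G+H$ is series-parallel. Exact relations for other pairs $(G,H)$ are studied through strong minors in [7,18]. The ratio $\tau/\nu$ is known to be bounded when:

- $G$ is a tree [12] or has bounded tree-width ([6,10], combined with [17]);
- $G+H$ is planar [11,15];
- $G+H$ embeds in a fixed orientable surface [16];
- $G$ is a plane graph in which any two demands can be drawn without crossing [5].

On the other hand, Garg, Vazirani and Yannakakis [12] showed that even $\nu^*/\nu$ is unbounded on walls with pairwise crossing demands.

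Two questions arise. Is their example the only cause of an unbounded ratio? And, as asked in [7], can a theorem on the sufficiency of the cut-condition be converted into a max-multiflow/min-multicut theorem? We answer the first positively, and the second positively up to a constant factor.

The *crossing grid* $W_k$ has as support graph the grid on the vertices $(i,j)$, $1\le i,j\le 2k$. Its $k$ demands join $(1,j)$ to $(1,j+k)$. We say that $(G,H)$ *contains* $W_k$ (as a *strong minor*) if there are disjoint sets $B_v$, $v\in V(W_k)$, each connected in $G$, such that $B_u$ and $B_v$ are joined by an edge of $G$ for each grid edge $uv$, and by a demand for each demand $uv$. We prove that

$$\tau\le c(k)\,\nu\quad\text{for every }w,\text{ if }(G,H)\text{ does not contain }W_k.$$

No other assumption is made on $G$ or $H$. This covers all the classes listed above, with worse constants, although the planar case is used in the proof. It also covers all $G+H$ with no $K_6$ minor. The constant $c(k)$ is very large, and we make no algorithmic claim. The closest analogues we know are two Erdős–Pósa theorems for vertex-disjoint packings, neither with a linear bound: that of Reed [21] for odd circuits without Escher walls, and that of Marx and Wollan [20] for restricted demand graphs.

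Several ideas are borrowed. Well-linked terminals, the removal of superfluous edges and the replacement of vertices by grids come from Chekuri, Khanna and Shepherd [3]. Routing through a single vertex comes from [4]. The usual reduction to well-linked terminals loses a logarithmic factor. We avoid this loss by cutting a bounded number of times and building a minor from what is cut away, as Klein, Plotkin and Rao [17] do for distances; see also [2] for expander decompositions of unweighted minor-free graphs.

Section 2 collects the tools. Section 3 states the characterization and reduces it to the case of well-linked terminals, which is settled in Section 4. Section 5 gives the consequences for minor-closed classes and for the cut-condition.

## 2. Preliminaries

### 2.1. Basics

Parallel edges are allowed. For $X\subseteq V$, let $\delta(X)$ be the set of edges of $G$ leaving $X$, let $d(X)=|\delta(X)|$, and let $N(X)$ be the set of neighbours of $X$ outside $X$. We write $e(X,Y)$ for the number of edges between disjoint sets $X$ and $Y$. Both $d$ and $|N(\cdot)|$ are submodular, and $d(X\setminus Y)+d(Y\setminus X)\le d(X)+d(Y)$.

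A set *contains* a demand if it contains both ends, and *meets* it if it contains at least one. The *cut-condition* says that in each cut of $G+H$ the total capacity is at least the total amount.

A *separation* $(A,B)$ is a pair of edge-disjoint subgraphs with union $G$. Its order is $|V(A\cap B)|$. A *tangle* $\mathcal T$ of order $\theta$ contains one of $(A,B),(B,A)$ for each separation of order less than $\theta$, in such a way that no first member contains all vertices and no three first members have union $G$. It *controls* a model of $K_t$ if no $(A,B)\in\mathcal T$ of order less than $t$ has a branch set inside $A$.

We use the following published results.

**(A)** [11] If $G+H$ is planar, the minimum multicut is at most $8$ times the maximum integer multiflow.

**(B)** [14] For each $\ell$ there is $\chi$ such that any family of chords of a circle, no $\ell$ of which pairwise cross, splits into $\chi$ non-crossing families.

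**(C)** [19, 1.2] For each $g$ there is $\theta_1\ge g$ with the following property. Let $\mathcal T$ be a tangle of order at least $\theta_1$. Let $I$ be a set of $g$ vertices such that no $(A,B)\in\mathcal T$ of order less than $g$ has $I\subseteq V(A)$. Then there is a model of the $g\times g$ grid in which every branch set of the first row contains a vertex of $I$.

**(D)** [9, Lemma 12], after [23]. Let $|I|=g$ and let a model of $K_t$, $t\ge 2g$, be given. Suppose that no separation $(A,B)$ of order less than $g$ has $I\subseteq V(A)$ and a branch set inside $V(B)\setminus V(A)$. Then there is a model of $K_{t-g}$ with the vertices of $I$ in distinct branch sets.

**(E)** [8,13] Fix a surface. A graph of tree-width $h$ drawn in it has a grid minor of side $\Omega(h)$. A grid of side $h$ drawn in it has a subgrid of side $\Omega(h)$ which lies in a closed disc bounded by the boundary circuit of the subgrid.

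**(F)** [24, (3.1)] For each $t$ there are $\kappa\ge 6$ and $\theta_0$ with the following property. Suppose a tangle $\mathcal T$ of order at least $\theta_0$ controls no model of $K_t$. Then there is a set $Z$ of at most $\kappa$ vertices such that $G-Z$ is the union of edge-disjoint subgraphs, the *pieces*. Each piece $A$ has a *boundary* $\partial A\subseteq V(A)$, and the following hold.

- Two pieces share only common boundary vertices.
- In some surface of Euler genus at most $\kappa$, the boundary vertices are represented by distinct points and the pieces by closed discs. The set $\partial A$ lies on the border of the disc of $A$, and two discs meet only in common boundary vertices.
- At most $\kappa$ pieces, the *vortices*, have $|\partial A|\ge4$. In a vortex, each interval of $\partial A$ (in the order around the disc) can be separated from the rest of $\partial A$ by at most $\kappa$ vertices. The other pieces are called *flaps*.
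- No $(A,B)\in\mathcal T$ of order at most $3\kappa+1$ with $Z\subseteq V(A\cap B)$ has $B-Z$ contained in a piece.

### 2.2. Notation and preliminary results

**Example 1** (after [12]). Let $k\ge2$. In $W_k$ keep all the columns, the edges $(i,j)(i,j+1)$ with $i\ge2$ and $i+j$ even, and $k-1$ of the demands. Give weight $1$ to everything kept. The support graph now has maximum degree $3$ and the ends of the demands are leaves. Edge-disjoint paths for the demands are therefore vertex-disjoint, and planarity gives $\nu=1$.

For $1\le a\le k-1$, rows $2a$ and $2a+1$ induce a connected *strip*, which meets every column. Sending half a unit of demand $a$ through its two columns and strip $a$ gives $\nu^*\ge(k-1)/2$.

The cut-condition holds. Indeed, a cut with fewer than $k-1$ support edges misses some strip, so it contains an edge from a column of each demand that it separates.

These three properties pass to any $(G,H)$ containing $W_k$: give weight $k$ to a spanning tree of each $B_v$, weight $1$ to one representative of each edge or demand kept above, and weight $0$ to the rest.

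A *unit instance* is one in which all weights are $1$ and the ends of the demands, called *terminals*, are all distinct and have degree at most $1$ in $G$. Here $\nu$ is the maximum number of edge-disjoint paths each joining the ends of a demand, and $\tau$ is the minimum size of a multicut. For $U\subseteq V$, let $\nu(U)$ be the value of $\nu$ for $G[U]$ and the demands contained in $U$. This function is superadditive on disjoint sets.

A *haven* of order $n\le\infty$ assigns to each $F\subseteq E$ with $|F|<n$ the vertex set $\Gamma(F)$ of a component of $G\setminus F$, so that $\Gamma(F')\subseteq\Gamma(F)$ whenever $F\subseteq F'$. A set $X$ is *small* if $d(X)<n$ and $X\cap\Gamma(\delta(X))=\emptyset$.

Suppose that $X,Y$ are small and $d(X)+d(Y)<n$. Then $\Gamma(\delta(X)\cup\delta(Y))$ avoids $X\cup Y$, and so

$$\text{every }X'\subseteq X\cup Y\text{ with }\delta(X')\subseteq\delta(X)\cup\delta(Y)\text{ is small.}\tag{3}$$

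A set of demands is *free* if each small set $X$ contains at most $d(X)$ of its terminals.

**Lemma 2.1.** *In a unit instance, let $p\ge1$ and let $\Gamma$ be a haven of order $n>4p+\nu$ such that every $\Gamma(F)$ contains a non-terminal. Then either some $p$ demands form a free set, or some small set $X$ meets every demand and has $d(X)\le2p-2+\nu(X)$.*

**Proof.** Every set of fewer than $n$ terminals is small. The other sets formed below are small by (3).

Take a maximal free set, suppose it has $j<p$ demands, and let $T$ be its set of terminals. Every small set containing $T$ has $d\ge2j$, with equality for $T$ itself. Let $X_0\supseteq T$ be a maximal small set with $d(X_0)=2j$. Call a nonempty set $K\subseteq V\setminus X_0$ a *pocket* if $X_0\cup K$ is small and $d(X_0\cup K)\le 2j+1$.

Every demand $st$ not met by $X_0$ lies in a pocket. Indeed, with $T'=T\cup\{s,t\}$, some small $X$ has $d(X)<|X\cap T'|$. Then $d(X\cup T')\le2j+1$, and submodularity gives $d(X\cup T'\cup X_0)\le2j+1$.

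Pockets are connected, since $d(X_0\cup K)-d(X_0)$ is additive over the components of $G[K]$, and each component contributes at least $1$ by the maximality of $X_0$. By submodularity and the same maximality, the union of two intersecting pockets is a pocket.

So the maximal pockets $K_1,\dots,K_m$ that contain a demand are disjoint and connected. The set $X=X_0\cup K_1\cup\dots\cup K_m$ meets every demand, and $m\le\nu(X)$. Adding the pockets one at a time shows that $X$ is small and $d(X)\le2j+m$. $\square$

**Corollary 2.2.** *In a unit instance:*

(a) *If $Y$ is a nonempty set of non-terminals and $p\ge1$, then either the $2p$ terminals of some $p$ demands are joined to $Y$ by edge-disjoint paths, or some $X\subseteq V\setminus Y$ meets every demand and has $d(X)\le2p-2+\nu$.*

(b) *For each non-terminal $z$, some $X\subseteq V\setminus\{z\}$ meets every demand and has $d(X)\le3\nu$.*

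**Proof.** Identify $Y$ to one vertex and let $\Gamma(F)$ be the component containing it. Then (a) follows from Lemma 2.1 and Menger's theorem. For (b), take $Y=\{z\}$ and $p=\nu+1$, which makes the first outcome impossible. $\square$

## 3. The characterization

**Theorem 3.1.** *For a class $\mathcal K$ of pairs $(G,H)$, the following are equivalent:*

(i) *There is $c$ such that $\tau\le c\,\nu$ for all members of $\mathcal K$ and all $w\in\mathbb Z_+^{E\cup R}$;*

(ii) *There is $c$ such that $\nu^*\le c\,\nu$ for all members and all $w$;*

(iii) *There is $c$ such that $w(R)\le c\,\nu$ for all members and all $w$ satisfying the cut-condition;*

(iv) *There is $k$ such that no member contains $W_k$.*

*If* (iv) *holds, then $c$ can be chosen to depend on $k$ only.*

A set $T$ is *well-linked* if $d(X)\ge\min\{|X\cap T|,|T\setminus X|\}$ for all $X\subseteq V$. The theorem rests on two propositions.

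**Proposition 3.2.** *For each $k$ there is an integer $a$ such that every unit instance which does not contain $W_k$, and whose terminal set is well-linked, has at most $a\nu$ demands.*

**Proposition 3.3.** *For each $k$ there is $c$ such that $\tau\le c\,\nu$ in every unit instance which does not contain $W_k$.*

**Proof of Theorem 3.1.** (i) $\Rightarrow$ (ii) holds because $\nu^*\le\tau$.

(i) $\Rightarrow$ (iii): As in [7], the cut-condition forces $\tau=w(R)$. To see this, let $F$ meet every flow. Then $F$ includes all demands inside the components of $G\setminus F$ and all support edges between them. Summing the cut-condition over these components gives $w(F)\ge w(R)$.

Each of (ii) and (iii) implies (iv), by Example 1.

(iv) $\Rightarrow$ (i): Replace each $e\in E\cup R$ by $w_e$ parallel copies. Then move the two ends of each demand to new leaves attached to its old ends. The resulting unit instance has the same $\nu$, and its $\tau$ is no smaller. It does not contain $W_k$, because the grid has minimum degree $2$, so a set $B_v$ containing a new leaf also contains its neighbour. Now apply Proposition 3.3. $\square$

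Proposition 3.2 is proved in Section 4. In the rest of this section we deduce Proposition 3.3 from it. Define

$$r=4k^2,\qquad m=8r,\qquad a'=4a+6,\qquad c_0=1,$$

$$L_i=2m\,4^{r-i},\qquad \eta_i=\frac1{2c_i+2L_i},\qquad c_{i+1}=c_i+\frac6{\eta_i}\qquad(0\le i\le r),$$

and $M=6m^2a'/\eta_r$. The numbers $\eta_i$ decrease, and $M\ge3c_r+3$.

Fix a unit instance not containing $W_k$, and put $\varphi(U)=d(U)+M\nu(U)$. Take a minimum multicut and place a *token* on one end of each of its edges. If $X$ contains no demand, then replacing the edges of the multicut that have an end in $X$ by $\delta(X)$ gives another multicut. Hence

$$\text{a set }X\text{ containing no demand holds at most }d(X)\text{ tokens.}\tag{4}$$

When a set of tokens is under consideration, $n(X)$ denotes the number of them in $X$.

**Lemma 3.4.** *Suppose that $n(U)>2m\,\varphi(U)$ for some set of tokens. Then deleting at most $\eta_r n(U)/6$ edges splits $G[U]$ into components each holding at most $n(U)/m$ of these tokens.*

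**Proof.** We have $\nu(U)\ge1$, since otherwise (4), applied to the components of $G[U]$, gives $n(U)\le d(U)$.

We proceed in at most $m$ rounds. In each round, for every current component $K$ with $n(K)>n(U)/m$, we delete fewer than $a'\nu(U)$ edges so as to split $K$ into components holding at most $n(K)/2$ tokens each. If this is always possible, the number of edges deleted is at most $m^2a'\nu(U)\le\eta_rn(U)/6$.

Suppose it is impossible for some $K$. Choosing the component with more than $n(K)/2$ tokens then defines a haven $\Gamma$ of order $a'\nu(U)$ in the current graph on $K$. For each $F$,
$$n(\Gamma(F))>\frac{n(U)}{2m}>\varphi(U)\ge d(U)+m^2a'\nu(U)\ge d(\Gamma(F)).$$
By (4), every $\Gamma(F)$ contains a demand. It also contains a non-terminal: otherwise $K$ is a single edge $e$, and $\Gamma(\{e\})$ contains no demand.

Apply Lemma 2.1 in $K$ with $p=a\nu(U)+1$. The second outcome is impossible, because $\Gamma(\delta(X))$ contains a demand and avoids $X$. So some $p$ demands form a free set. Their terminals are well-linked, since every cut with fewer than $a'\nu(U)$ edges has a small side. This contradicts Proposition 3.2. $\square$

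**Proof of Proposition 3.3.** Assume that $\tau>L_0M\nu$. We construct $W_k$.

A *configuration of rank $i$* consists of:

- disjoint connected sets $U,B_1,\dots,B_i$;
- a set of tokens in $U$ with $n(U)>L_i\varphi(U)$;
- for each of these tokens and each $j\le i$, a path from the token to $B_j$ with all vertices but the last in $U$, such that every edge lies on at most $c_i$ of all these paths.

Some component of $G$ gives a configuration of rank $0$.

Suppose that the set $U$ of a configuration of rank $i$ is partitioned, with at most $\eta_in(U)$ edges between different parts. Call a token *intact* if its paths avoid these edges. By the choice of $\eta_i$,

$$\text{at least }\frac{n(U)}2\text{ tokens are intact, and }\sum_{K\text{ part}}\varphi(K)\le\varphi(U)+2\eta_in(U)<\frac{2n(U)}{L_i}.\tag{5}$$

*Raising the rank.* Let $i<r$ and $\eta=\eta_i$. Start with $U'=U$. As long as $U'$ has a nonempty proper subset $X$ such that $U'\setminus X$ is connected and $e(X,U'\setminus X)\le\eta\,n(X)$, remove an inclusionwise minimal such $X$ from $U'$. A minimal $X$ is connected, since otherwise one of its components would qualify.

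The removed sets and the final remainder partition $U$, and (5) applies. So some part $K$ holds more than $L_{i+1}\varphi(K)$ intact tokens. Let $B$ be what remained just after $K$ was removed, with $B=\emptyset$ if $K$ is the final remainder. For $Y\subseteq K$ put $d'(Y)=e(Y,(K\cup B)\setminus Y)$. For nonempty $Y\subsetneq K$, we claim that

$$d'(Y)>\eta\,n(Y),\ \text{ unless }B\ne\emptyset\text{ and }Y\supseteq K\cap N(B).\tag{6}$$

Let $B'$ be the component of $G[(K\cup B)\setminus Y]$ containing $B$, or any component if $B=\emptyset$. Outside the exceptional case, $X=(K\cup B)\setminus B'$ satisfies $Y\subseteq X\subsetneq K$. It did not qualify for removal, so $d'(Y)\ge e(X,B')>\eta\,n(X)\ge\eta\,n(Y)$. This proves (6).

By Lemma 3.4, $K$ has a partition $Y_1,Y_2$ with $n(Y_1),n(Y_2)\ge n(K)/3$ and $e(Y_1,Y_2)\le\eta\,n(K)/6$. At least one of these two sets is not exceptional in (6). Hence $e(K,B)>\eta\,n(K)/6$, and in particular $B\neq\emptyset$. Together with (6), this gives $d'(Y)\ge\eta\,n(Y)/6$ for every $Y\subseteq K$.

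By the max-flow/min-cut theorem, the tokens in $K$ can be joined to $B$ through $K$ by paths using each edge at most $6/\eta$ times. Thus $K,B_1,\dots,B_i,B$ and the intact tokens in $K$ form a configuration of rank $i+1$.

*Building the grid.* Take a configuration of rank $r$ and partition $U$ into the components given by Lemma 3.4. Call a part $K$ *good* if it holds more than $\varphi(K)$ intact tokens. By (5), the good parts hold more than $n(U)/4$ tokens, so there are more than $m/4=8k^2$ of them. Each is connected and adjacent to every $B_j$.

Let $K$ be good and $j\ne j'$. We claim that $K$ contains a demand whose ends are joined through $K$, by two disjoint paths, one to $B_j$ and the other to $B_{j'}$.

In $G[K\cup B_j\cup B_{j'}]$, contract $B_j$ and $B_{j'}$ to vertices $b,b'$ and add an edge $bb'$. The block $Q$ containing this edge is 2-connected and meets $K$. For $z\in V(Q)\cap K$, let $P_z$ consist of $z$ and the components outside $Q$ attached at $z$. These sets partition $K$. If some demand has its ends in two different sets $P_z$, the 2-connectivity of $Q$ gives the two paths.

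Otherwise, apply Corollary 2.2(b) in each $G[P_z]$; note that $z$ is not a terminal. The union $X$ of the resulting sets avoids $Q$, meets every demand contained in $K$, and satisfies $e(X,K\setminus X)\le3\nu(K)$. No vertex of $X$ is adjacent to $B_j$. So the path to $B_j$ of each intact token in $X$ uses an edge from $X$ to $K\setminus X$, and there are at most $3c_r\nu(K)$ such tokens. By (4), $K\setminus X$ holds at most $d(K)+3\nu(K)$ tokens. Hence $K$ holds at most $\varphi(K)$ intact tokens, a contradiction. The claim follows.

Assign $B_1,\dots,B_r$ to the vertices of $W_k$, and assign distinct good parts to its fewer than $8k^2$ edges and demands. For a grid edge, add the part to one of the two corresponding sets. For a demand, add the two paths of the claim to the two corresponding sets. This shows that the instance contains $W_k$, a contradiction. So $c=L_0M$ works. $\square$

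## 4. Well-linked terminals

In this section all constants, including those hidden in $O(\cdot)$ and $\Omega(\cdot)$, depend on $k$ only.

A *nest* of depth $q$ and width $D\ge1$ in a unit instance consists of a vertex set $C_0$ containing all terminals, and edge-disjoint connected subgraphs $C_1,\dots,C_q$ of $G-C_0$, such that:

- **(N1)** identifying $C_0$ to one vertex gives a planar graph;
- **(N2)** for $0\le i<l<j\le q$, every path from $C_i$ to $C_j$ meets $C_l$;
- **(N3)** $C_i$ and $C_j$ are vertex-disjoint if $j-i\ge D$;
- **(N4)** every set $X$ that avoids $C_q$ and meets every demand has $d(X)\ge q/12$.

We first show that a deep nest yields many paths or a crossing grid. We then find a deep nest.

### 4.1. Routing in a nest

**Lemma 4.1.** *Suppose a unit instance does not contain $W_k$ and has a nest of depth $q$ and width $D$. If $\nu\le n$, where $n\ge1$ is an integer, then $q=O(n+D)$.*

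**Proof.** Take $\theta_1$ from (C) with $g=2k$. Let $\ell=3\theta_1$ and take $\chi$ from (B). Put $h=(8\chi+2)n$ and $b=2h$. Assume that $q$ exceeds a sufficiently large multiple of $n+D$. By (N4) and Corollary 2.2(a), the $b$ terminals of some $h$ demands are joined to $C_q$ by edge-disjoint paths. Discard the other demands.

In increasing order of index, select from the nest:

- two groups $\mathcal A_1,\mathcal A_2$ of $2b$ subgraphs each;
- $\ell$ single subgraphs, called *middle*;
- two more groups $\mathcal A_3,\mathcal A_4$ of $2b$ subgraphs each;
- the subgraph $C_q$.

Leave gaps of $D$ indices between these $\ell+5$ items, so that they are pairwise vertex-disjoint. Let $\mathcal C$ be their union. Choose the family $\mathcal P$ of $b$ edge-disjoint paths from the terminals to $C_q$ with as few edges outside $\mathcal C$ as possible. We work in the connected graph $G_1=\mathcal C\cup\bigcup\mathcal P$.

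*Two tight cuts.* Call $X$ *tight* if it contains $C_q$, contains no terminal, and has $d(X)=b$ in $G_1$. Each path of $\mathcal P$ then has exactly one edge in $\delta(X)$, and these edges exhaust $\delta(X)$. Consequently $X$ is connected and each component of $G_1-X$ contains a terminal. By the choice of $\mathcal P$ and Menger's theorem, each edge outside $\mathcal C$ belongs to $\delta(X)$ for some tight $X$.

Take $P\in\mathcal P$. By (N2), its first visits to the subgraphs of the nest occur in order. Between its first visit to the last member of $\mathcal A_1$ and its first visit to $\mathcal A_2$, it uses an edge $e$ outside $\mathcal C$. Let $X$ be tight with $e\in\delta(X)$. At most $b$ subgraphs of the nest have an edge in $\delta(X)$. So $b$ members of $\mathcal A_1$ avoid $X$, and $b$ members of $\mathcal A_2$ lie in $X$. Likewise, some tight $X'$ avoids $b$ members of $\mathcal A_3$ and contains $b$ members of $\mathcal A_4$.

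By (N2) and the connectivity properties of tight sets, $X$ avoids $C_0$ and the middle subgraphs lie in $X\setminus X'$. Moreover $X'\subseteq X$, since a vertex of $X'\setminus X$ would give a path from a terminal to $C_q$ avoiding the middle subgraphs.

By (N1), identifying the complement of $X$ to a vertex $o$ gives a planar graph. Fix a drawing of it. In this graph $\delta(X')$ is a bond, so there is a simple closed curve $\gamma$ around $X'$ which crosses exactly the edges of $\delta(X')$, once each.

*Uncrossing.* A *system of links* is a family of $b$ edge-disjoint paths of $G_1$, one from each terminal, each having just its last vertex in $X'$. The last edges are the $b$ edges of $\delta(X')$, so each demand defines a chord of $\gamma$. Choose a system with the fewest crossing pairs of chords.

If the chords of two demands cross, then a link of one and a link of the other have no common vertex outside $X'$. Otherwise we could exchange their final parts. This would uncross the two chords without increasing the number of their crossings with any third chord.

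The demands whose own two links meet can all be routed simultaneously, so there are at most $n$ of them. Ignore them. At least $(8\chi+1)n$ demands remain.

*Case 1: some $\ell$ remaining chords pairwise cross.* Their $2\ell$ links are disjoint outside $X'$. Let $G_2$ be the union of $G_1[X\setminus X']$ and these links without their last vertices.

No two of these demands have vertex-disjoint paths in $G_2$. Indeed, each link crosses $\delta(X)$ exactly once, so outside $X$ the graph $G_2$ consists of disjoint pendant paths. The four links of the two demands alternate on $\gamma$, and hence also around $o$. Two disjoint paths would give two circuits in the plane that meet only at $o$ and cross there.

In $G_2$, each of the $2\ell$ disjoint links meets each of the $\ell$ disjoint middle subgraphs. So, for a separation of order less than $\theta_1$, all middle subgraphs avoiding the separator lie on the same side. Taking this side as the second member defines a tangle of order $\theta_1$, because $\ell=3\theta_1$.

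Let $I$ be the set of terminals of $k$ of the $\ell$ demands. Any set of fewer than $2k$ vertices misses one of their links, so (C) applies to $I$. In the resulting grid, two demands whose ends do not alternate along the first row would have disjoint paths. Hence all $k$ demands pairwise alternate, and we have found $W_k$, a contradiction.

*Case 2: no $\ell$ remaining chords pairwise cross.* By (B), some $j>8n$ of them are pairwise non-crossing. Form an instance from $G_1[X']$ and the $2j$ corresponding edges of $\delta(X')$, making the outer ends of these edges distinct leaves. Its demands are the $j$ chords. They can be drawn outside $\gamma$, so the union of its support and demand graphs is planar.

Each of the $2j$ edges starts a final part of a path of $\mathcal P$. These parts are edge-disjoint, and each meets all the members of $\mathcal A_4$ inside $X'$. A set of fewer than $j$ edges misses one such member, and misses both parts belonging to some chord. So every multicut has at least $j$ edges.

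By (A), more than $n$ chords are routed by edge-disjoint paths. Extending these paths along the links gives $\nu>n$, a contradiction. $\square$

### 4.2. Finding a nest

Consider a unit instance which does not contain $W_k$ and has $p\ge1$ demands and a well-linked terminal set $T$. Deleting edges does not increase $\nu$, so we may assume that $G$ is edge-minimal subject to $T$ being well-linked. We have $\nu\ge1$. Put $\Delta=6\nu$.

Towards a contradiction, assume that $p/\nu$ exceeds a sufficiently large constant. Quantities of order $O(\Delta)$ are then as small a fraction of $p$ as we need.

**Lemma 4.2.**

(a) *Every set $X$ with $X\cap T=\emptyset$ and $|X|\ge2$ splits into nonempty sets $X_1,X_2$ with $d(X_1),d(X_2)\le d(X)$.*

(b) *Every vertex has degree at most $\Delta$.*

(c) *If $F\subseteq E$ and $|F|<p$, then some component of $G\setminus F$ contains all but at most $|F|$ terminals.*

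**Proof.** (a) If $G[X]$ has no edge, any split works. Otherwise let $e$ be such an edge. By minimality, $e\in\delta(Y)$ for some $Y$ with $d(Y)=\min\{|Y\cap T|,|T\setminus Y|\}$. The sets $Y\cup X$ and $Y\setminus X$ contain the same terminals as $Y$, so their cuts have at least $d(Y)$ edges. Hence $d(X\cap Y)\le d(X)$ and $d(X\setminus Y)\le d(X)$.

(b) For a non-terminal $z$, take $X$ from Corollary 2.2(b). It contains at least $p$ terminals, so its complement contains at most $3\nu$. Thus $V\setminus(X\cup T)$ contains $z$ and has $d\le6\nu$. Now apply (a) repeatedly.

(c) If every component had at most $p$ terminals, summing the well-linkedness inequalities would give $2p\le2|F|$. So some component has more than $p$ terminals. Apply well-linkedness to it. $\square$

Put $t=6k^2$, take $\kappa,\theta_0$ from (F), and fix $\theta>\max\{\theta_0,t,3\kappa+1\}$. For a vertex set $Y$ with $|Y|<\theta$, Lemma 4.2 gives a component $\Lambda(Y)$ of $G-Y$ missing at most $|Y|\Delta$ terminals. The separations $(A,B)$ of order less than $\theta$ with $\Lambda(V(A\cap B))\subseteq V(B)$ form a tangle $\mathcal T$.

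**Lemma 4.3.** *The tangle $\mathcal T$ controls no model of $K_t$.*

**Proof.** Call $X$ *large* if $|N(X)|<\theta$ and $X$ contains more than $p$ terminals. Such a set contains $\Lambda(N(X))$. The union and the intersection of two large sets with at most $2k$ neighbours each are large. Call $I$ *independent* if every large set avoiding $I$ has at least $|I|$ neighbours.

It suffices to find $k$ demands whose terminals form an independent set $I$. For then (D) applies to $I$ and to any model of $K_t$ controlled by $\mathcal T$. Since $t-2k\ge4k^2$, this would give $W_k$.

Suppose that the terminals of $j<k$ demands form an independent set $I$, and that no further demand can be added. Let $X_0$ be a minimal large set avoiding $I$ with $|N(X_0)|=2j$; the set $V\setminus I$ is a candidate. Put $Z_0=N(X_0)$. Then $X_0=\Lambda(Z_0)$, and every large proper subset of $X_0$ has at least $2j+1$ neighbours. Let $\mathcal X$ be the family of those with exactly $2j+1$.

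For each demand in $X_0$, some large set with at most $2j+1$ neighbours avoids $I$ and both ends of the demand. By submodularity, its intersection with $X_0$ belongs to $\mathcal X$.

For $z\in Z_0$, the members of $\mathcal X$ not adjacent to $z$ are closed under intersection, since the union of two of them is a proper subset of $X_0$. Let $X_z$ be the least such member, or $X_0$ if there is none. All but $4k^2\Delta$ demands lie in $X_0$ and in every $X_z$. For such a demand, a member of $\mathcal X$ avoiding its ends must be adjacent to all of $Z_0$. Hence the demand lies in a set
$$P_y=X_0\setminus\Lambda(Z_0\cup\{y\}),\qquad y\in X_0 .$$

Each $P_y$ is connected, and $y$ is its only vertex with a neighbour in $X_0\setminus P_y$. If $y'\in P_y$, then $P_{y'}\subseteq P_y$. If $y'\notin P_y$ and $y\notin P_{y'}$, the two sets are disjoint. So the maximal sets $P_y$ containing a demand are disjoint. For each of them, $y$ is a cut vertex of $G[X_0]$ and so is not a terminal.

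In each of these sets, Corollary 2.2(b) gives $Y_y\subseteq P_y\setminus\{y\}$ meeting all its demands, with $d(Y_y)\le3\nu(P_y)+e(Y_y,Z_0)$. The set $Y_y$ has fewer than $p$ terminals, and therefore at most $d(Y_y)$. Summing gives $p\le3\nu+2k\Delta+4k^2\Delta$, a contradiction. $\square$

Apply (F) to $\mathcal T$, and let $V_0$ be the set of all boundary vertices. A connected subgraph of $G-Z$ avoiding $V_0$ lies in one piece, together with all its incident edges in $G-Z$. So the last condition of (F) gives

$$\Lambda(Z\cup Y)\cap V_0\ne\emptyset\qquad\text{whenever }|Y|\le2\kappa+1.\tag{7}$$

**Lemma 4.4.** *In $G-Z$, at least $p/2$ terminals are joined to $V_0$ by edge-disjoint, possibly trivial, paths.*

**Proof.** Otherwise Menger's theorem gives $X\subseteq V\setminus(Z\cup V_0)$ with $d_{G-Z}(X)+|T\setminus(X\cup Z)|<p/2$. For $|Y|\le2\kappa+1$, delete $\delta(X)$ and all edges at $Z\cup Y$. By Lemma 4.2(c), a component $\Lambda'(Y)$ with more than $p$ terminals remains. It lies in $X\cap\Lambda(Z\cup Y)$ and shrinks as $Y$ grows.

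The set $\Lambda'(\emptyset)$ lies in $A-\partial A$ for one piece $A$. If $A$ is a flap, then $Y=\partial A$ contradicts (7).

So $A$ is a vortex, with boundary $v_1,\dots,v_s$ in order. Let $Y_i$, with $|Y_i|\le\kappa$, separate $\{v_1,\dots,v_i\}$ from $\{v_{i+1},\dots,v_s\}$ in $A$, where $Y_0=Y_s=\emptyset$. Let $A_i$ be the component of $A-Y_i$ containing $\Lambda'(Y_i)$. Take the least $i$ such that $A_i$ avoids $v_{i+1},\dots,v_s$.

If $i=0$, put $Y=\emptyset$. Otherwise $A_{i-1}$ avoids $v_1,\dots,v_{i-1}$, and we put $Y=Y_{i-1}\cup Y_i\cup\{v_i\}$. In both cases the component of $A-Y$ containing $\Lambda'(Y)$ avoids $\partial A$. It therefore equals $\Lambda(Z\cup Y)$, contrary to (7). $\square$

**Lemma 4.5.** *Each flap $A$ has a* gadget*: a graph on $\partial A$ and at most one more vertex of $A$, drawn in the disc of $A$, such that:*

(a) *its edges correspond to edge-disjoint paths of $A$ with the same ends;*

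(b) *up to parallel edges, it is a minor of $A$ rooted at $\partial A$;*

(c) *a bipartition of $\partial A$ that extends to a cut of the gadget with $f$ edges extends to a cut of $A$ with at most $6f$ edges.*

**Proof.** Suppose first that no component of $A-\partial A$ is adjacent to three boundary vertices. Join each two boundary vertices by as many edges as there are edge-disjoint paths between them in $A$ with no inner vertex in $\partial A$. This graph has the three properties.

Otherwise $\partial A=\{x,y,z\}$, and the claw and every path on $\partial A$ are rooted minors of $A$. Name the vertices so that the edge-connectivities in $A$ satisfy $\lambda_{xy}\ge\lambda_{yz}\ge\lambda_{xz}$. If $\lambda_{xy}=1$, take the claw. If $\lambda_{xy}\ge2$, take $\lceil\lambda_{xy}/3\rceil$ edges $xy$ and $\lceil\lambda_{yz}/3\rceil$ edges $yz$. These numbers sum to at most $\lambda_{xy}$, so Menger's theorem with sink $y$ gives (a). Property (c) holds because a boundary vertex can be cut from the other two by at most the sum of its two connectivities. $\square$

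**Lemma 4.6.** *There is a unit instance which does not contain $W_k$, has maximum integer multiflow at most $\nu$, and has a nest of depth $\Omega(p)$ and width $D=(2\kappa+1)\Delta$.*

**Proof.** *Step 1: a graph on the surface.* Let $S$ be the union of all gadgets together with, for each vortex, $\Delta$ parallel edges between each two consecutive boundary vertices. Draw these edges in the disc of the vortex, leaving a *central face* incident with its whole boundary. The degrees of $S$ are at most $D$.

For each $Y\subseteq V(S)$ there is $X\subseteq V\setminus Z$ with $X\cap V_0=Y\cap V_0$ and $d_{G-Z}(X)\le\kappa\,d_S(Y)$. In flaps this is Lemma 4.5(c). If $Y$ splits the boundary of a vortex and occupies $s$ maximal intervals of it, then the vortex contributes $2s\Delta$ to $d_S(Y)$. These intervals can be cut from the rest of its boundary by deleting the edges at $s\kappa$ vertices.

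Let $p'\ge p/2$ be the number of paths in Lemma 4.4, and let $y$ of them end in $Y$. At most $\kappa\,d_S(Y)$ of the paths cross $\delta(X)$, and $d(X)\le\kappa\,d_S(Y)+\kappa\Delta$. So well-linkedness gives

$$\min\{y,p'-y\}\le2\kappa\,d_S(Y)+\kappa\Delta.\tag{8}$$

*Step 2: a large grid.* Replace each vertex $v$ of $S$ by a $D\times D$ grid $Q_v$, attaching the edges at $v$ in order to distinct vertices of its first row. The resulting graph $S^*$ is drawn in the same surface and has maximum degree $4$. For each of the at most $\Delta+1$ paths ending at $v$, mark a different vertex in the first row of $Q_v$.

Given $Y^*\subseteq V(S^*)$, let $Y$ be the set of those $v$ for which some row of $Q_v$ lies in $Y^*$. Call a first-row vertex of $Q_v$ *misplaced* if its membership in $Y^*$ differs from that of $v$ in $Y$. Either all $D$ rows of $Q_v$ are cut by $Y^*$, or the column of each misplaced vertex is cut. Hence $d_S(Y)\le d_{S^*}(Y^*)$, and $y$ differs from the number of marks in $Y^*$ by at most $d_{S^*}(Y^*)$.

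If $S^*$ has tree-width less than $h$, then deleting some $h$ vertices leaves at most $p'/2$ marks in each component. So some $Y^*$ with $d_{S^*}(Y^*)\le4h$ holds between $p'/4$ and $3p'/4$ marks. By (8), $h=\Omega(p)$.

By (E), $S^*$ has $\kappa+32$ models of the $8q\times8q$ grid, where $q=\Omega(p)$, with the following properties. In each model, circuits $C^*_1,\dots,C^*_{4q}$ running through the successive rings, from the outside inwards, bound nested discs. Each disc contains the branch sets of the later rings, and the discs of different models are disjoint. We may assume that $2D\le q\le p/2$.

*Step 3: the new instance.* For each model, let $I$ be the set of those $v$ for which $Q_v$ lies in the open disc bounded by $C^*_1$. These sets are disjoint. If $I$ contains a boundary vertex of a vortex, then the disc contains the central face of that vortex. So at least $32$ of the sets $I$ contain no such vertex.

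A gadget meets at most four of the sets $I$. We can therefore choose one of the $32$ so that at most $p/4$ terminals have their edge in a flap whose gadget meets $I$.

Obtain $\widetilde G$ from $G-Z$ by replacing every flap whose gadget meets $I$ by that gadget. Discard the demands with a terminal whose edge lies in a replaced flap or is incident with $Z$. At least $p/2$ demands remain, and their terminals lie in $C_0:=V(\widetilde G)\setminus I$. By Lemma 4.5(a) and (b), this unit instance has maximum integer multiflow at most $\nu$ and does not contain $W_k$. The edges incident with $I$ are the same in $\widetilde G$ and in $S$.

*Step 4: properties* (N1)–(N3). Identify all vertices of $S^*$ outside the chosen open disc, and then contract every $Q_v$. The result is planar, and all $Q_v$ with $v\notin I$ merge into one vertex. This proves (N1).

At most $D$ edges leave $Q_v$. Consequently, for any subgrid of the model of side greater than $2D$,

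$$Q_v\text{ contains none of its rows and meets at most }D\text{ of them.}\tag{9}$$

Indeed, if $Q_v$ contained a row, it would meet all columns and contain more than $D$ of them, which needs more than $D^2$ vertices.

By (9), none of $C^*_1,\dots,C^*_{2q}$ lies inside $Q_v$. So $Q_v$ meets at most $D$ of these circuits, and the ones it meets are consecutive. In particular, $v\in I$ whenever $Q_v$ meets the closed disc bounded by $C^*_{q+1}$.

For $1\le i\le q$, let $C_i$ be the image of $C^*_{q+i}$ under the contraction of all $Q_v$. These are edge-disjoint connected subgraphs of $\widetilde G[I]$ satisfying (N3). For (N2), take a path from $C_i$ to $C_j$, and keep the part starting at its last vertex in $C_0\cup C_i$. This part lifts to $S^*$, where it must meet $C^*_{q+l}$.

*Step 5: property* (N4). Consider the subgrid bounded by ring $2q$, which has more than $4q$ rows. Its rows and columns have images in $\widetilde G[I]$, and hence in $G$ by Lemma 4.5(a). In both graphs these images are connected. The rows are pairwise edge-disjoint, as are the columns, and every row meets every column. By (9) every row has an edge, and so a vertex of $V_0$. In $\widetilde G$ every row meets $C_q$.

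Suppose that $X$ violates (N4). Let $U=V(\widetilde G)\setminus X$ and $f=6\,d_{\widetilde G}(U)+\kappa\Delta$. Then $f<q\le p/2$. By Lemma 4.5(c), some $U'\subseteq V\setminus Z$ with $d(U')\le f$ agrees with $U$ except on non-boundary vertices of replaced flaps. At least $p/2$ terminals lie outside $U'$, so at most $f$ lie inside. Hence $U''=U'\setminus T$ has $d(U'')\le2f$.

As $U$ contains $C_q$, all but $f$ rows lie in $U$. In $G$, therefore, all but $2f$ rows lie in $U'$, and all but $3f$ lie in $U''$. So some terminal-free set with $d\le2f$ contains a row.

Take a minimal such set and split it into $X_1,X_2$ by Lemma 4.2(a). Since $4f<4q$, some column and some row avoid $\delta(X_1)\cup\delta(X_2)$. The column meets the row contained in $X_1\cup X_2$, so it lies in one part, say $X_1$. The uncut row meets this column, so it lies in $X_1$ too. This contradicts minimality. $\square$

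**Proof of Proposition 3.2.** If $p/\nu$ is sufficiently large, Lemma 4.6 gives a nest of depth $\Omega(p)$ and width $O(\nu)$. By Lemma 4.1, its depth is $O(\nu)$. Hence $p/\nu$ is bounded in terms of $k$. $\square$

## 5. Minor-closed classes and the cut-condition

We first return to conditions on the graph $G+H$ alone.

**Corollary 5.1.** *Let $\mathcal G$ be a minor-closed class of graphs. The ratio of minimum multicut to maximum integer multiflow is bounded, over all instances with $G+H\in\mathcal G$ and all integer capacities, if and only if some projective-planar graph is not in $\mathcal G$.*

**Proof.** Draw $W_k$ in the projective plane, with the grid in a disc and the demands through the crosscap. If $\mathcal G$ contains every projective-planar graph, then it contains the instances of Example 1, and the ratio is unbounded.

Conversely, let $L\notin\mathcal G$ be projective-planar. Every flow of $W_k$ is non-contractible, so it meets every non-contractible closed curve. A set of fewer than $k$ vertices misses some row and both columns of some demand, and hence misses a flow. Thus the drawing has representativity at least $k$. By [22], every drawing in the projective plane of sufficiently large representativity has an $L$ minor. So, for large $k$, no instance with $G+H\in\mathcal G$ contains $W_k$, and Theorem 3.1 applies. $\square$

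The graph $K_6$ is projective-planar and $K_7$ is not. So, for $G+H$ with no $K_t$ minor, the ratio is $1$ for $t=4$ by [7], bounded for $t=5$ and $t=6$, and unbounded for $t\ge7$.

The other classes of the Introduction are recovered as follows.

- A support graph containing the grid of $W_k$ has tree-width at least $2k$.
- Projective-planar graphs have unbounded orientable genus [1].
- The union of the grid and the two demands of $W_2$ is not planar. So the ratio is bounded whenever $G$ remains planar after adding any two demands.

Finally, we come to the question of [7] on the cut-condition.

**Corollary 5.2.** *There is an absolute constant $c$ with the following property. Suppose that, for every integer weight on $(G,H)$ satisfying the cut-condition, an integer multiflow routes all the demand. Then $\tau\le c\,\nu$ for every integer weight, whether or not it satisfies the cut-condition.*

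**Proof.** Example 1 with $k=3$ satisfies the cut-condition and has two units of demand, but $\nu=1$. So $(G,H)$ does not contain $W_3$, and Theorem 3.1 applies. $\square$

By Seymour's theorem [25], this covers every $G+H$ with no odd-$K_4$ minor, the demands being the signed edges. The equivalence of (i) and (iii) in Theorem 3.1 gives the general form: a class has bounded ratio exactly when the cut-condition guarantees that a fixed fraction of the demand can be routed integrally.
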